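\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bW}{\mathbf{W}}
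\newcommand{\bO}{\mathbf{O}}
\newcommand{\btdX}{\widetilde{\mathbf{X}}}
\newcommand{\hS}{\widehat{\Sigma}}

\title{The Rate Distortion Function of Gaussian\\ Arbitrarily Varying Remote Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the rate distortion function of the linear Gaussian arbitrarily varying remote source (AVRS) under squared error, in every dimension. The jammer knows the source non-causally, obeys a power constraint in each block, and may corrupt both the encoder's observation and the decoder's side information. No degradedness is assumed. The answer is the value of an optimal control problem over one-letter covariance matrices. It is the same for randomized codes and for codes with a stochastic encoder, and also for deterministic codes if the encoder's observation contains noise. It is approached by time sharing of layered Gaussian codes in which a decoder that cannot decode the next layer has already met its distortion target. More generally, we solve robust Wyner--Ziv coding under squared error for every compact convex set of joint covariances, both for Gaussian sources and for individual sequences. In an example with a closed form, the rate distortion function lies strictly between the maximin and minimax bounds known for the AVRS.
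\end{abstract}

\section{Introduction}\label{sec:intro}
An arbitrarily varying remote source (AVRS)~\cite{bdp} is a Wyner--Ziv problem~\cite{wz} with a jammer. The encoder observes $\bY$, the decoder observes $\bZ$, and the decoder must estimate a source $\bX$. Both observations are outputs of a channel whose other input $\bJ$ is chosen by a jammer who knows $\bX$ and the coding scheme. For finite alphabets, Budkuley, Dey and Prabhakaran~\cite{bdp} placed the randomized rate distortion function between a maximin bound $R_L^*$ and a minimax bound $R_U^*$. Together with Jaggi~\cite{bdjp}, they showed that private randomness at the encoder is as good as shared randomness. The function itself was left open. The difficulty is that side information serves both for binning and for estimation, and the worst jamming for one purpose need not be the worst for the other. The same gap appears in the universal Wyner--Ziv problem of Watanabe and Kuzuoka~\cite{wk}. In this paper we close the gap for the linear Gaussian model with squared error.

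A code for an AVRS serves one decoder for each jamming strategy, so the problem is one of Heegard--Berger type~\cite{hb} with infinitely many decoders. Such problems are solved when the side information is degraded; see~\cite{hb,td,ntgs} for the scalar Gaussian case. For non-degraded vector Gaussian side information, Unal and Wagner~\cite{uw} solved several classes of instances with two decoders. A vector jammer produces a continuum of side information channels which in general are not ordered. What makes the problem solvable is that the jammer can \emph{mix} strategies, so that its covariances form a convex set. The search for the best converse then becomes a convex program, and the multipliers of that program specify a code of the same rate. Our contributions are as follows.
\begin{itemize}
\item For every compact convex set of covariances of $(X,Y,Z)$, we find the least rate that guarantees mean squared error $D$ (Theorem~\ref{thm:cov}). The converse uses only memoryless Gaussian sources. The randomized code works for all individual sequences whose empirical covariance is close to the set.
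\item We deduce the rate distortion function of the Gaussian AVRS with a power-constrained jammer (Theorem~\ref{thm:avrs}). The result holds for randomized codes and for codes with a stochastic encoder. It holds for deterministic codes when the encoder's observation contains noise.
\item For a scalar $Y$ the formula reduces to one integral (Corollary~\ref{cor:scalar}). We evaluate it in an example where $R_L^*$ and $R_U^*$ are both loose, even with non-Gaussian test channels (Theorem~\ref{thm:example}).
\end{itemize}

Several tools come from earlier work. Layered binning is due to Heegard and Berger~\cite{hb}. Our converse is a form of channel enhancement~\cite{wss,uw}, and it uses a discrete version of the relation between information and estimation error~\cite{gsv,lehec}. That Gaussian codes depend only on second moments goes back to~\cite{sakrison,lapidoth}. We use Poisson codebooks as in~\cite{la}, and Ahlswede's elimination technique~\cite{ahlswede} as in~\cite{bdjp}. The new parts are the convex form of the converse and the construction of a matching code from it (Lemma~\ref{lem:design}).

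Section~\ref{sec:setup} describes the models and Section~\ref{sec:results} states the results. Sections~\ref{sec:proof1} and~\ref{sec:proof2} prove Theorems~\ref{thm:cov} and~\ref{thm:avrs}, and Section~\ref{sec:conclusion} concludes. The remaining proofs are in the appendices.

\section{Notation and Problem Setup}\label{sec:setup}
\subsection{Notation and Preliminaries}
Rates are in nats. A single letter such as $X$ is a column vector of dimension $d_X$. A block $\bx$ of $n$ letters is an $n\times d_X$ matrix. We write $\|\cdot\|$ for the Euclidean (Frobenius) norm, $\preceq$ for the semidefinite order, and $S^+$ for the pseudoinverse. All Gaussian vectors have mean zero, and covariance matrices may be singular. The distortion and the empirical covariance are
\[
d(\bx,\tilde\bx)=\tfrac1n\|\bx-\tilde\bx\|^2,\qquad
\hS(\bx,\by,\bz)=\tfrac1n[\bx\ \by\ \bz]^{\top}[\bx\ \by\ \bz].
\]
For $(X,Y,Z)\sim\cN(0,\Sigma)$, we write
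\[
\Gamma(\Sigma)=\Cov\big((X,Y)\,\big|\,Z\big)=\begin{pmatrix}G(\Sigma)&C(\Sigma)^{\top}\\ C(\Sigma)&S(\Sigma)\end{pmatrix}.
\]
This is a Schur complement. Hence, for a symmetric matrix $\Gamma$,
\begin{equation}\label{eq:schur}
\Gamma\preceq\Gamma(\Sigma)\quad\Longleftrightarrow\quad \Sigma-(\Gamma\oplus0)\succeq0 .
\end{equation}
In particular, $\Gamma(\Sigma)$ is a concave function of $\Sigma$ in the semidefinite order.

\subsection{The Problem Setup}
A \emph{deterministic code} of rate $R$ maps $\by$ to one of at most $e^{nR}$ messages $M$, and maps $(M,\bz)$ to an estimate $\btdX$. In a \emph{randomized code}, both maps may depend on a shared random variable $\Theta$ that is hidden from the jammer. In a \emph{code with a stochastic encoder}, only the encoder is random.

\emph{The Gaussian AVRS.} The source letters $X_i$ are i.i.d.\ $\cN(0,\Sigma_X)$. The jammer sees $\bX$ and chooses $\bJ$, possibly at random, with $\|\bJ\|^2\le n\Lambda$ almost surely, where $\Lambda>0$. The outputs are
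\begin{equation}\label{eq:channel}
\begin{pmatrix}Y_i\\ Z_i\end{pmatrix}=H_XX_i+H_JJ_i+V_i .
\end{equation}
Here $H_X$ and $H_J$ are arbitrary matrices, and the $V_i$ are i.i.d.\ $\cN(0,\Sigma_V)$ and independent of $(\bX,\bJ)$.

We consider both distortion criteria of~\cite{bdjp}. The \emph{average distortion} is the supremum of $\bbE[d(\bX,\btdX)]$ over jamming strategies. The \emph{maximum distortion} is the supremum of $\bbE[d(\bx,\btdX)]$ over strategies and over typical $\bx$. Here $\bx$ is typical if $\|\bx^{\top}\bx/n-\Sigma_X\|\le\delta_0(n)$, where $\delta_0(n)\to0$ and $\sqrt n\,\delta_0(n)\to\infty$. A rate $R$ is achievable at distortion $D\ge0$ if, for every $\epsilon>0$ and all large $n$, some code of rate $R+\epsilon$ has distortion at most $D+\epsilon$. The infima of achievable rates for randomized codes, stochastic encoders and deterministic codes are $R_r(D)\le R_s(D)\le R_d(D)$. They take values in $[0,\infty]$.

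Let $\cK_{\rm AV}$ be the set of covariances of $(X,Y,Z)$ obtained from~\eqref{eq:channel} when $(X,J)$ has any covariance with $X$-block $\Sigma_X$ and $\bbE\|J\|^2\le\Lambda$. This set is compact and convex.

\emph{Covariance constraints.} Let $\cK$ be any nonempty compact convex set of covariances of $(X,Y,Z)$. We call $(R,D)$ \emph{achievable on $\cK$} if for every $\epsilon>0$ there is $\delta>0$ such that, for all large $n$, some randomized code of rate $R+\epsilon$ satisfies
\begin{equation}\label{eq:ind}
\bbP\big(d(\bx,\btdX)>D+\epsilon\big)\le\epsilon\quad\text{for all $(\bx,\by,\bz)$ with $\hS(\bx,\by,\bz)$ within $\delta$ of $\cK$}.
\end{equation}
Let $R_{\rm ind}(D)$ be the infimum of such $R$. Let $R_{\rm cmp}(D)$ be the corresponding infimum when we require only that $\bbE[d(\bX,\btdX)]\le D+\epsilon$ for each i.i.d.\ $\cN(0,\Sigma)$ source with $\Sigma\in\cK$.

Let $\sigma^2$ be the largest trace of an $X$-block in $\cK$. To \emph{clip} a decoder is to project its output on the ball of radius $\sqrt{n(\sigma^2+1)}$. Clipping does not increase the distortion for $\bx$ in that ball, and it makes events of small probability contribute little to the expected distortion. The law of large numbers therefore gives $R_{\rm cmp}(D)\le R_{\rm ind}(D)$.

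\section{The Main Results}\label{sec:results}
For each matrix $K$ that occurs as a $Y$-block in $\cK$, let $\cK_K$ be the set of $\Sigma\in\cK$ with that $Y$-block. Define
\[
\cG_K=\Big\{\Gamma=\begin{pmatrix}G&C^{\top}\\ C&S\end{pmatrix}\text{ symmetric}:\ \Gamma\preceq\Gamma(\Sigma)\text{ for some }\Sigma\in\cK_K\Big\}.
\]
The matrices in $\cG_K$ need not be positive semidefinite. By~\eqref{eq:schur}, $\cG_K$ is closed and convex, and its members satisfy $\tr G\le\sigma^2$ and $S\preceq K$. It is also \emph{downward closed}: it contains every symmetric matrix below one of its members.

A \emph{path} is a step function $\Gamma:[0,T]\to\cG_K$, with any $T\ge0$, such that
\begin{equation}\label{eq:pathc}
S(t)\succeq\int_0^tC(u)C(u)^{\top}du\qquad\text{for all }t .
\end{equation}
Equivalently, it is a finite list of durations $\tau_k>0$ and matrices $\Gamma_k\in\cG_K$ with $S_k\succeq\sum_{l\le k}\tau_lC_lC_l^{\top}$. We define
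\begin{equation}\label{eq:Rstar}
R_K^*(D)=\sup_{\text{paths}}\ \frac12\int_0^T\big(\tr G(t)-D\big)\,dt,\qquad
R^*(\cK,D)=\sup_K R_K^*(D).
\end{equation}

\begin{theorem}\label{thm:cov}
For every nonempty compact convex set $\cK$ of covariances and every $D\ge0$,
\[
R_{\rm ind}(D)=R_{\rm cmp}(D)=R^*(\cK,D).
\]
\end{theorem}

Our main result follows from it.

\begin{theorem}\label{thm:avrs}
For every Gaussian AVRS~\eqref{eq:channel} and every $D\ge0$, under either distortion criterion,
\[
R_r(D)=R_s(D)=R^*(\cK_{\rm AV},D).
\]
If the $Y$-block of $\Sigma_V$ is nonzero, then $R_d(D)$ has the same value.
\end{theorem}

\begin{remark}
No block length appears in~\eqref{eq:Rstar}, although the number of steps is not bounded. For $\cK_{\rm AV}$, with $K$ and the durations fixed, the maximization is a semidefinite program. If $Y$ is not jammed, there is only one $K$. Paths that use a single $\Sigma$ give the Wyner--Ziv function of that $\Sigma$, by Theorem~\ref{thm:cov} for $\cK=\{\Sigma\}$. A general path combines the distortion constraints of different jamming strategies.
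\end{remark}

When $Y$ is a scalar, the optimization over paths can be carried out. Let $D>\max_{\Sigma\in\cK}\mmse_\Sigma(X|Y,Z)$. Put
\[
N(\Sigma)=\frac{\|C(\Sigma)\|^2}{\tr G(\Sigma)-D}-S(\Sigma)
\]
if $\tr G(\Sigma)>D$, and $N(\Sigma)=\infty$ otherwise. This is the largest variance of Gaussian noise that can be added to $Y$ while still allowing distortion $D$ under $\Sigma$.

\begin{corollary}\label{cor:scalar}
For $d_Y=1$ and such $D$, with $\inf\emptyset=\infty$,
\[
R^*_K(D)=\frac12\int_0^\infty\frac{ds}{s+\nu_K(s)},\qquad
\nu_K(s)=\inf\{N(\Sigma):\Sigma\in\cK_K,\ S(\Sigma)\ge s\}.
\]
\end{corollary}

The bounds of~\cite{bdp,bdjp} read as follows in our setting. Let $Q$ range over all laws $Q_{J|X}$ with $\bbE\|J\|^2\le\Lambda$. Let $U$ be generated from $Y$ by an arbitrary test channel, and let $\zeta(U,Z)$ be an estimator. Then $R_L^*(D)=\sup_Q\inf_{U,\zeta}I(U;Y|Z)$, where $(U,\zeta)$ must meet distortion $D$ under the given $Q$. Also, $R_U^*(D)=\inf_{U,\zeta}\sup_QI(U;Y|Z)$, where $(U,\zeta)$ must meet it under every $Q$.

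\begin{theorem}\label{thm:example}
Let $\Sigma_X=\diag(a,1)$, let $Y$ be the second coordinate of $X$, and let $Z=X+J$. If $0<a<D<\Lambda\le1$, then
\begin{equation}\label{eq:example}
R_r(D)=R_s(D)=\frac12\ln\frac{\Lambda-a}{D-a}+\frac{a(\Lambda-D)}{2\Lambda(\Lambda-a)} .
\end{equation}
The first term equals $R_L^*(D)$, and $R_L^*(D)<R_r(D)<R_U^*(D)$.
\end{theorem}

Corollary~\ref{cor:scalar} and Theorem~\ref{thm:example} are proved in Appendix~\ref{app:scalar}. In this example, power spent on the first coordinate raises the distortion, while power spent on the second obstructs binning. The last term of~\eqref{eq:example} is the exact cost of not knowing the split.

\begin{remark}
It is stated in~\cite[Sec.~III]{bdp}, for finite alphabets, that the two bounds meet when only $Z$ is jammed. Theorem~\ref{thm:example} shows that this fails in the Gaussian model. The maximum and minimum cannot be exchanged because the feasible test channels depend on $Q$.
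\end{remark}

\section{Proof of Theorem~\ref{thm:cov}}\label{sec:proof1}
\subsection{Achievability}
We show that $(R_K^*(D),D)$ is achievable on $\cK_K$ whenever $R_K^*(D)$ is finite. This suffices by the following claim. The encoder knows the $Y$-block of $\hS$, so it can select one of finitely many codes and name it to the decoder.

\begin{claim}\label{claim:local}
Let $\cK$ be compact, and let $\pi$ extract a fixed block of a matrix. For each $p\in\pi(\cK)$, let $\mathcal O_p$ be an open set containing $\cK\cap\pi^{-1}(p)$. There are $\delta>0$ and a finite set of values $p$ with the following property. If $\Sigma$ is within $\delta$ of $\cK$, then from any estimate of $\pi(\Sigma)$ with error at most $\delta$ one can select a $p$ in this set with $\Sigma\in\mathcal O_p$.
\end{claim}
\begin{IEEEproof}
By compactness, there is $\delta_p>0$ such that $\mathcal O_p$ contains every $\Sigma$ within $\delta_p$ of $\cK$ with $\|\pi(\Sigma)-p\|\le4\delta_p$. Cover $\pi(\cK)$ by finitely many open balls with centers $p$ and radii $\delta_p$, and let $\delta$ be the least radius. Select any center $p$ within $3\delta_p$ of the estimate.
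\end{IEEEproof}

Fix $K$. Choose $\Sigma^\circ\in\cK_K$ for which $S(\Sigma^\circ)$ has the largest rank, and let $\mathcal V$ be its range. By concavity, the columns of $S(\Sigma)$, and hence those of $C(\Sigma)$, lie in $\mathcal V$ for all $\Sigma\in\cK_K$. Replace $Y$ by its coordinates in an orthonormal basis of $\mathcal V$. A code for the new observation is a code for the old one. A path for the new observation, padded with zeros, is a path of the same value for the old one. We may therefore assume that $S(\Sigma^\circ)\succ0$. (If $\mathcal V=\{0\}$, the layers below are absent and only the estimator is used.) Then there are $c,c'>0$ such that
\begin{equation}\label{eq:G0}
\Gamma^\circ:=(-c'I)\oplus(cI)\in\cG_K .
\end{equation}

\emph{Code Construction:}
\begin{itemize}
\item Choose matrices $0\prec N_1\preceq N_2\preceq\dots\preceq N_{L+1}$. Put $\Phi_k=N_k^{-1}-N_{k+1}^{-1}$ for $k\le L$, and $\Phi_{L+1}=N_{L+1}^{-1}$.
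\item Layer $k$ simulates the test channel $U_k=\Phi_k^{1/2}Y+\xi_k$, where the $\xi_k$ are independent standard Gaussian vectors. Layers $k,\dots,L+1$ give $\bar U_k=N_k\sum_{l\ge k}\Phi_l^{1/2}U_l$, which is $Y$ plus independent noise of covariance $N_k$.
\item For $\Sigma\in\cK_K$ and $S=S(\Sigma)$, define $D_k(\Sigma)=\mmse_\Sigma(X|\bar U_k,Z)$ and, for $k\le L$,
\begin{equation}\label{eq:rho}
\rho_k(\Sigma)=I(Y;U_k|U_{k+1}^{L+1},Z)=\frac12\ln\frac{\det(S+N_k)\det N_{k+1}}{\det(S+N_{k+1})\det N_k}.
\end{equation}
Note that $D_1\le D_2\le\dots\le D_{L+1}$.
\end{itemize}
\emph{Encoder operations:}
\begin{itemize}
\item For each $k\le L$, the encoder sends a bin index of rate $r_k$ for layer $k$.
\item It sends the base layer at the full rate $r_{L+1}=\frac12\ln\big(\det(K+N_{L+1})/\det N_{L+1}\big)$.
\end{itemize}
\emph{Decoder operations:}
\begin{itemize}
\item The decoder estimates the $(Y,Z)$-block of $\Sigma$ from the base layer. This block determines all the $\rho_k(\Sigma)$.
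\item It decodes layers $L,L-1,\dots$ for as long as it can. It stops at $k(\Sigma)$, the least $k\le L+1$ such that $\rho_l(\Sigma)\le r_l$ for all $k\le l\le L$. It then applies a linear estimator.
\end{itemize}

\begin{lemma}\label{lem:code}
If $D_{k(\Sigma)}(\Sigma)\le D'$ for all $\Sigma\in\cK_K$, then $\big(\sum_{k=1}^{L+1}r_k,\,D'\big)$ is achievable on $\cK_K$.
\end{lemma}
The proof is in Appendix~\ref{app:code}. The next lemma is the main step. It chooses the layers so that their cost is paid for by a near-path.

\begin{lemma}\label{lem:design}
Let $T>0$, $L\ge1$ and $h=T/L$. There are a pair $(R',D')$ achievable on $\cK_K$ and matrices $\Gamma_1,\dots,\Gamma_L\in\cG_K$ such that
\begin{equation}\label{eq:near}
S_1\succeq0,\qquad S_{k+1}\succeq S_k+hC_kC_k^{\top}\quad(1\le k<L),
\end{equation}
and
\begin{equation}\label{eq:cost}
2R'+TD'\le h\sum_{k=1}^L\tr G_k+\frac{d_Y+\tr K}{L}.
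\end{equation}
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: the jammer's program.} Let $\mu=L^{-2}$. For $\Gamma_1,\dots,\Gamma_L\in\cG_K$, put $S_{L+1}=S_L+hC_LC_L^{\top}$ and
\[
E_0=S_1,\qquad E_k=S_{k+1}-S_k-hC_kC_k^{\top}\quad(1\le k\le L),
\]
so that $E_L=0$. Subject to $E_0,\dots,E_{L-1}\succ0$, maximize
\[
h\sum_{k=1}^L\tr G_k+\mu\sum_{k=0}^{L-1}\ln\det E_k-\mu\tr S_{L+1}.
\]
The domain is nonempty: take $\Gamma^\circ$ with its $S$-block lowered to $(k/L)cI$ in step $k$. On the domain, $0\preceq S_k\preceq K$ for $k\le L$, and every term is bounded above. On a superlevel set, $\tr G_k$ is therefore bounded below and $\det E_k$ is bounded away from zero for $k<L$. By~\eqref{eq:schur}, each $\Gamma_k$ is then bounded. So a maximizer exists, and we fix one. It satisfies~\eqref{eq:near}.

Define $F_k=\mu E_k^{-1}$ for $0\le k<L$ and $F_L=\mu I$. Put $a_k=F_kC_k$. The derivative of the objective with respect to $\Gamma_k$ is the linear functional
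\[
\Omega_k(\Gamma)=h\tr G-2h\tr(a_k^{\top}C)+\tr\big((F_{k-1}-F_k)S\big).
\]
Since $\cG_K$ is convex, optimality gives
\begin{equation}\label{eq:foc}
\Omega_k(\Gamma)\le\Omega_k(\Gamma_k)\qquad\text{for all }\Gamma\in\cG_K .
\end{equation}
Since $\cG_K$ is downward closed, the symmetric matrix representing $\Omega_k$ is positive semidefinite. So is its Schur complement:
\[
\Delta_k:=F_{k-1}-F_k'\succeq0,\qquad\text{where }F_k':=F_k+ha_ka_k^{\top}.
\]

\emph{Step 2: the test channels.} Let $Q_k=C_k^{\top}F_kC_k$ and $\tilde q_k=\tr\big(Q_k(I+hQ_k)^{-1}\big)$. The determinant and inversion lemmas give
\begin{equation}\label{eq:wood}
\det F_k'=\det F_k\det(I+hQ_k),\quad
(F_k')^{-1}=F_k^{-1}-hC_k(I+hQ_k)^{-1}C_k^{\top},\quad
\tr\big(a_k^{\top}(F_k')^{-1}a_k\big)=\tilde q_k .
\end{equation}
Define
\[
N_1=F_0^{-1},\qquad N_{k+1}=N_k+(F_k')^{-1}-F_{k-1}^{-1},\qquad P_k=F_{k-1}^{-1}-N_k .
\]
The $N_k$ are positive definite and nondecreasing, because $F_k'\preceq F_{k-1}$. Moreover,
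\begin{equation}\label{eq:P}
P_k+N_{k+1}=(F_k')^{-1},\qquad P_1=0,\qquad P_{k+1}=P_k+hC_k(I+hQ_k)^{-1}C_k^{\top}.
\end{equation}
Hence $0\preceq P_k\preceq S_k$ for $k\le L+1$.

\emph{Step 3: one inequality for all strategies.} Let $\Sigma\in\cK_K$, and let $G,C,S$ be the blocks of $\Gamma(\Sigma)$. The estimator $\bbE[X|Z]+a_k^{\top}(\bar U_{k+1}-\bbE[Y|Z])$ gives
\begin{equation}\label{eq:Dk}
D_{k+1}(\Sigma)\le\tr G-2\tr(a_k^{\top}C)+\tr\big(a_k^{\top}(S+N_{k+1})a_k\big).
\end{equation}
The right side of~\eqref{eq:rho} is concave in $S\succeq0$. Indeed, its second derivative in a direction $H$ is $\frac12[\tr(BHBH)-\tr(AHAH)]\le0$, where $A=(S+N_k)^{-1}\succeq B=(S+N_{k+1})^{-1}$. Its tangent at $P_k$ gives
\begin{equation}\label{eq:rk}
2\rho_k(\Sigma)\le\ell_k+\tr\big(\Delta_k(S-P_k)\big),\qquad
\ell_k:=\ln\frac{\det F_k'\,\det N_{k+1}}{\det F_{k-1}\det N_k}.
\end{equation}
Add $h$ times~\eqref{eq:Dk} to~\eqref{eq:rk}. The terms that depend on $\Sigma$ sum to exactly $\Omega_k(\Gamma(\Sigma))$. By~\eqref{eq:foc},
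\begin{equation}\label{eq:key}
hD_{k+1}(\Sigma)+2\rho_k(\Sigma)\le b_k\qquad\text{for all }\Sigma\in\cK_K,
\end{equation}
where $b_k=\Omega_k(\Gamma_k)+h\tr(a_k^{\top}N_{k+1}a_k)-\tr(\Delta_kP_k)+\ell_k$.

\emph{Step 4: the bin rates.} Put $D'=\min_kb_k/h\ge0$ and $r_k=(b_k-hD')/2\ge0$ for $k\le L$. By~\eqref{eq:key},
\[
h\big(D_{k+1}(\Sigma)-D'\big)+2\big(\rho_k(\Sigma)-r_k\big)\le0 .
\]
Thus a decoder that cannot decode layer $k$ already has distortion at most $D'$. Explicitly, if $k(\Sigma)=k+1\ge2$, then $\rho_k(\Sigma)>r_k$ and so $D_{k+1}(\Sigma)\le D'$. If $k(\Sigma)=1$, take an index $k$ with $r_k=0$; then $D_1(\Sigma)\le D_{k+1}(\Sigma)\le D'$. Lemma~\ref{lem:code} now gives an achievable pair with
\begin{equation}\label{eq:total}
2R'+TD'=\sum_{k=1}^Lb_k+2r_{L+1}.
\end{equation}

\emph{Step 5: the total cost.} By~\eqref{eq:wood} and the first identity in~\eqref{eq:P},
\[
b_k=h\tr G_k-2h\tr Q_k+h\tilde q_k+\tr\big((F_{k-1}-F_k)(S_k-P_k)\big)+\ell_k .
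\]
We sum the fourth term by parts and discard the boundary term $-\tr(F_L(S_{L+1}-P_{L+1}))\le0$. Since $\tr(F_kE_k)=\mu d_Y$ for $k<L$, the last identity in~\eqref{eq:P} gives
\begin{align*}
\sum_{k=1}^L\tr\big((F_{k-1}-F_k)(S_k-P_k)\big)
&\le\tr(F_0S_1)+\sum_{k=1}^L\tr\big(F_k(S_{k+1}-S_k-P_{k+1}+P_k)\big)\\
&=L\mu d_Y+h\sum_{k=1}^L(\tr Q_k-\tilde q_k).
\end{align*}
The logarithms telescope. Using $N_1=F_0^{-1}$ and $\mu N_{L+1}=I-\mu P_{L+1}\preceq I$, we get
\[
\sum_{k=1}^L\ell_k+2r_{L+1}=\sum_{k=1}^L\ln\det(I+hQ_k)+\ln\det(\mu K+\mu N_{L+1})\le h\sum_{k=1}^L\tr Q_k+\mu\tr K .
\]
On substituting into~\eqref{eq:total}, all terms in $Q_k$ and $\tilde q_k$ cancel. This proves~\eqref{eq:cost}.
\end{IEEEproof}

Condition~\eqref{eq:near} is slightly weaker than~\eqref{eq:pathc}, since $S_k$ need not cover the increment of step $k$. The next lemma, proved in Appendix~\ref{app:avg}, shows that this does not matter in the limit.

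\begin{lemma}\label{lem:avg}
Fix $T$ and $D$, and let $h=T/L$. As $L\to\infty$, uniformly over $\Gamma_1,\dots,\Gamma_L\in\cG_K$ satisfying~\eqref{eq:near},
\[
h\sum_{k=1}^L(\tr G_k-D)\le2R_K^*(D)+o(1).
\]
\end{lemma}

Let $\mathcal A\subseteq[0,\infty)^2$ be the set of pairs achievable on $\cK_K$. It is closed, and it is closed under increasing either coordinate. It is also convex, by time sharing after a random rotation. To see this, multiply $\by$ and $\bz$ on the left by a shared Haar-distributed orthogonal matrix, and split the rows into two blocks of fixed proportions. For the rotated triple, the empirical covariance of each block is within $o(1)$ of $\hS$ in probability, uniformly over bounded $\hS$. Use one code on each block and undo the rotation.

Lemmas~\ref{lem:design} and~\ref{lem:avg} give
\begin{equation}\label{eq:support}
\inf_{(R',D')\in\mathcal A}(2R'+TD')\le2R_K^*(D)+TD\qquad\text{for every }T>0.
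\end{equation}
Suppose that $(R_K^*(D),D)\notin\mathcal A$. Then there are $\alpha,\beta\ge0$ with $\inf_{\mathcal A}(\alpha R'+\beta D')>\alpha R_K^*(D)+\beta D$. As $\mathcal A$ lies in the nonnegative quadrant, this remains true when $\alpha$ and $\beta$ are slightly increased. We may thus take both positive, which contradicts~\eqref{eq:support}. Hence $R_{\rm ind}(D)\le R^*(\cK,D)$.

\subsection{The proof of the lower bound}
The following lemma gives $R_{\rm cmp}(D)\ge R^*(\cK,D)$, on applying it with $D+\epsilon$ and letting $\epsilon\to0$.

\begin{lemma}\label{lem:converse}
Let $(\tau_k,\Gamma_k)_{k\le L}$ be a path in $\cG_K$, with $\Gamma_k\preceq\Gamma(\Sigma_k)$ and $\Sigma_k\in\cK_K$. Suppose that a randomized code of rate $R$ has expected distortion at most $D$ for each of the i.i.d.\ sources $\cN(0,\Sigma_k)$. Then $R\ge\frac12\sum_k\tau_k(\tr G_k-D)$.
\end{lemma}
\begin{IEEEproof}
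Lowering $S_k$ if necessary, assume that $S_k=\sum_{l\le k}\tau_lC_lC_l^{\top}$. Since $S_L\preceq K$, we can generate each letter of $\bY$ as
\[
Y=A_k+B_k,\qquad B_k=\sum_{l\le k}\sqrt{\tau_l}\,C_lW_l,\qquad A_k=A_L+\sum_{l>k}\sqrt{\tau_l}\,C_lW_l .
\]
Here $A_L\sim\cN(0,K-S_L)$ and the $W_l\sim\cN(0,I_{d_X})$ are independent. Boldface denotes blocks of $n$ independent copies. Let $\cF_k=(\Theta,M,\bA_k)$. The chain rule gives
\[
nR\ge\sum_kI\big(M;\bW_k\,\big|\,\Theta,\bA_L,\bW_{k+1},\dots,\bW_L\big)=\sum_kI(M;\bW_k|\Theta,\bA_k)\ge\frac12\sum_k\bbE\big\|\bbE[\bW_k|\cF_k]\big\|^2 .
\]
The last step holds because $\bW_k$ is independent of $(\Theta,\bA_k)$, and a law with mean $m$ has divergence at least $\|m\|^2/2$ from the standard Gaussian.

Put $O_k=C_k^{\top}S_k^+B_k$. Then $\bbE[W_k|B_k]=\sqrt{\tau_k}\,O_k$. The residual of this regression is independent of $(A_k,B_k)$, so $\bbE[\bW_k|\cF_k]=\sqrt{\tau_k}\,\bbE[\bO_k|\cF_k]$. It remains to show that
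\begin{equation}\label{eq:est}
\tfrac1n\bbE\big\|\bbE[\bO_k|\cF_k]\big\|^2\ge\tr G_k-D .
\end{equation}

By~\eqref{eq:schur}, the matrix $\Sigma_k-(\Gamma_k\oplus0)$ is a covariance. Its middle block is $K-S_k=\Cov(A_k)$. Generate $(X',Z)$ from $A_k$, using fresh randomness, so that $(X',A_k,Z)$ is Gaussian with this covariance. Let $X''=X'+O_k$. The columns of $C_k$ lie in the range of $S_k$, so $\bbE[B_kO_k^{\top}]=C_k$. Hence $(X'',Y,Z)$ has covariance $\Sigma_k$, except that $C_k^{\top}S_k^+C_k-G_k$ is added to the $X$-block.

In particular, $(Y,Z)$ has the same law as under $\Sigma_k$, and $X''$ has the same regression on $(Y,Z)$ as $X$. Run the code on $(\bY,\bZ)$. Its output is a function of $(\Theta,\bY,\bZ)$, so expanding the square gives
\[
\bbE\|\bX''-\btdX\|^2\le nD+\bbE\|\bO_k\|^2-n\tr G_k .
\]
On the other hand, $\btdX-\bX'$ is a function of $(\cF_k,\bX',\bZ)$, and $(\bX',\bZ)$ is independent of $\bO_k$ given $\cF_k$. Therefore
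\[
\bbE\|\bX''-\btdX\|^2\ge\bbE\|\bO_k\|^2-\bbE\big\|\bbE[\bO_k|\cF_k]\big\|^2 .
\]
The last two displays give~\eqref{eq:est}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:avrs}}\label{sec:proof2}
Let $\cK=\cK_{\rm AV}$. Part (a) proves the converse for randomized codes. Parts (b) and (c) remove the shared and the private randomness from the code of Theorem~\ref{thm:cov}.

\noindent\emph{Part (a):} Consider a path with covariances $\Sigma_k$. Let $\Sigma_0$ be the covariance for $J=0$, and let $0<\theta<1$. The covariances $(1-\theta)\Sigma_k+\theta\Sigma_0$ have a common $Y$-block and need jamming power less than $\Lambda$. By~\eqref{eq:schur}, the matrices $(1-\theta)\Gamma_k$ form a path for them, and its value tends to the original value as $\theta\to0$. We may therefore assume that each $\Sigma_k$ arises from a Gaussian pair $(X,J)$ with $\bbE\|J\|^2<\Lambda$.

Let the jammer draw $\bJ$ memorylessly from this conditional law, and send zero instead if the power constraint is violated. With probability tending to one, $\bX$ is typical and the constraint holds. Take codes with distortion at most $D+\epsilon$ under either criterion, and clip them. They have expected distortion at most $D+\epsilon+o(1)$ for each i.i.d.\ source $\cN(0,\Sigma_k)$. Lemma~\ref{lem:converse} gives $R_r(D)\ge R^*(\cK,D)$.

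\noindent\emph{Part (b):} Suppose that $R^*(\cK,D)<\infty$. Take a randomized code of rate $R^*(\cK,D)+\epsilon$ satisfying~\eqref{eq:ind}. Let $[\cdot]$ round each entry to the grid $\eta\mathbb Z$. Choose $\eta\le\epsilon$ so small that, whenever $\hS(\bx,\by,\bz)$ is within $\delta/2$ of $\cK$, the rounded triple has empirical covariance within $\delta$ of $\cK$.

Grid triples of the latter kind lie in a ball of radius $O(\sqrt n)$ in dimension $O(n)$, so there are $e^{O(n)}$ of them. Draw $n^2$ independent copies of the code. By Hoeffding's inequality, more than a fraction $2\epsilon$ of the copies fail on a given triple with probability at most $e^{-2\epsilon^2n^2}$. For large $n$, some fixed list of $n^2$ deterministic codes therefore has failure fraction at most $2\epsilon$ on all these triples.

The stochastic encoder picks a uniform index in the list, sends it, and applies that code to $[\by]$. The decoder uses $[\bz]$ and clips its output. The index costs $2\ln n$ nats.

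For typical $\bx$ and admissible $\bj$, compactness shows that the empirical covariance of $(\bx,\bj)$ is within $o(1)$ of one allowed in the definition of $\cK_{\rm AV}$. The noise is asymptotically orthogonal to $(\bx,\bj)$. So $\hS(\bx,\bY,\bZ)$ is within $\delta/2$ of $\cK$ with probability $1-o(1)$, uniformly in $(\bx,\bj)$. The maximum distortion is thus at most $D+O(\epsilon)+o(1)$. Clipping gives the same bound for the average distortion. Hence $R_s(D)\le R^*(\cK,D)$.

\noindent\emph{Part (c):} Suppose, without loss of generality, that the first coordinate of $Y$ has positive noise variance. Let $Y_{1,1}$ be this coordinate at time $1$. Replace the random index by $\iota=\lfloor bY_{1,1}\rfloor\bmod n^2$.

Let $v$ be the first column of $\Sigma_V$, scaled to have first entry $1$. For $0\le l<n^2$, adding $(l/b)v$ to the noise $V_1$ adds $l$ to $\iota$ modulo $n^2$. Fix $n$ and let $b\to\infty$. The shift changes the law of the noise by $o(1)$ in total variation, since $v$ is in the range of $\Sigma_V$. It changes $([\bY],[\bZ])$ with probability $o(1)$, uniformly in $(\bx,\bj)$, since every shifted coordinate has positive noise variance. Averaging over $l$ shows that $(\iota,[\bY],[\bZ])$ is within $o(1)$ in total variation of a triple whose index is uniform and independent of the rest. The clipped output depends only on this triple. For large $b$, the deterministic code therefore has the distortion of part (b), up to $\epsilon$. This completes the proof.

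\section{Conclusion}\label{sec:conclusion}
We found the rate distortion function of the linear Gaussian AVRS under squared error. Convexity of the jammer's set of covariances yields one inequality per layer, namely~\eqref{eq:key}, which trades failure to decode against distortion for all strategies at once. The converse matches the resulting code without any ordering of the side information. Our argument does not settle the finite-alphabet problem, non-convex uncertainty sets, or deterministic coding when the encoder's observation is noiseless.

\appendices
\section{Proof of Lemma~\ref{lem:code}}\label{app:code}
Fix $\epsilon>0$. Let $\mathcal B$ be the ball of radius $\sqrt{nd_Y}$ in $\mathbb R^{n\times d_Y}$.

\emph{Code Construction:} For each layer $k$, the shared randomness contains an independent Poisson process on $\mathbb R^{n\times d_Y}$ of intensity $e^{n\epsilon}/\vol(\mathcal B)$. Each point carries an independent uniform label from a set of size $\lceil e^{n(r_k+3\epsilon)}\rceil$.

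\emph{Encoding:} The encoder chooses a point $\bu_k$ uniformly among those in $\by\Phi_k^{1/2}+\mathcal B$ and sends its label. Such a point exists except with probability $\exp(-e^{n\epsilon})$. Given that they exist, the differences $\bu_k-\by\Phi_k^{1/2}$ are independent and uniform on $\mathcal B$. A uniform point of $\mathcal B$ is a standard Gaussian matrix multiplied by a scalar that tends to one in probability. We obtain the following fact, uniformly over bounded $\hS$.
\begin{itemize}
\item[($*$)] The empirical covariance of $(\bx,\by,\bz,\bu_1,\dots,\bu_{L+1})$ is within $o(1)$, in probability, of the covariance of $(X,Y,Z,U_1,\dots,U_{L+1})$ computed from $\hS$.
\end{itemize}

\emph{Decoding:} Let $\Xi$ be a $(Y,Z)$-block that occurs in $\cK_K$. It determines the stopping index $k=k(\Sigma)$. For $k\le l\le L$, it also determines a best linear predictor $\widehat U_l$ of $U_l$ from $(U_{l+1}^{L+1},Z)$. The error covariance $\Psi_l$ of this predictor satisfies $\frac12\ln\det\Psi_l=\rho_l\le r_l$. For the base layer, take $\widehat U_{L+1}=0$ and $\Psi_{L+1}=\Cov(U_{L+1})$. These do not depend on $\Xi$, and $\frac12\ln\det\Psi_{L+1}=r_{L+1}$. For $l=L+1,L,\dots,k$, the decoder for $\Xi$ looks for the unique point with the received label in the ellipsoid
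\[
\big\{\bu:\ \|(\bu-\widehat\bu_l)\Psi_l^{-1/2}\|^2\le nd_Ye^{2\epsilon/d_Y}\big\}.
\]

The decoder cannot learn the blocks of $\Sigma$ that involve $X$, so its estimator must be robust. The set of $\Sigma\in\cK_K$ with block $\Xi$ is compact and convex. The error of a linear estimator based on $(\bar U_k,Z)$ is affine in $\Sigma$ and convex in the coefficients. Each of these $\Sigma$ has $D_k(\Sigma)\le D'$. By the minimax theorem~\cite{sion}, one linear estimator has error below $D'+\epsilon/2$ for all of them. The decoder for $\Xi$ applies it letter by letter.

\emph{Distortion analysis:} Let $\mathcal O_\Xi$ be the set of $\Sigma$ for which this estimator has error below $D'+\epsilon/2$ and
\[
\bbE_\Sigma\|\Psi_l^{-1/2}(U_l-\widehat U_l)\|^2<d_Ye^{\epsilon/d_Y}\qquad(k\le l\le L+1).
\]
This is an open set, and it contains all $\Sigma\in\cK_K$ with block $\Xi$. If $\hS\in\mathcal O_\Xi$, then by ($*$), with probability $1-o(1)$, every true point lies in its ellipsoid and the estimate formed from the true points has distortion at most $D'+\epsilon$.

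The ellipsoid of layer $l$, formed from the true points of the higher layers, is independent of the $l$th process. Its volume is at most $e^{n(r_l+\epsilon)}\vol(\mathcal B)$, so it contains at most $e^{n(r_l+2\epsilon)}$ points on average. A wrong point in it carries the received label with probability at most $e^{-n\epsilon}$ in total.

Finally, the base layer is decoded without knowing $\Xi$, provided that $\hS$ is close enough to $\cK_K$. Since $\Phi_{L+1}$ is invertible, ($*$) shows that $\bu_{L+1}$ and $\bz$ give a consistent estimate of the $(Y,Z)$-block of $\hS$. By Claim~\ref{claim:local}, the decoder can select from a finite set a block $\Xi$ with $\hS\in\mathcal O_\Xi$. The rate is $\sum_kr_k+3(L+1)\epsilon+o(1)$, and $\epsilon$ is arbitrary. \hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:avg}}\label{app:avg}
Let $m=\lceil\sqrt L\,\rceil$, and put $\bar\Gamma_k=\frac1m\sum_{l=k}^{k+m-1}\Gamma_l$ for $1\le k\le L-m$. Convexity of $C\mapsto CC^{\top}$ and~\eqref{eq:near} give
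\[
\sum_{j\le k}h\bar C_j\bar C_j^{\top}\preceq\frac1m\sum_{j\le k}(S_{j+m}-S_j)\preceq\frac1m\sum_{l=k+1}^{k+m}S_l\preceq\bar S_k+\frac Km ,
\]
where we used $0\preceq S_l\preceq K$. Let $\theta=\|K\|/(mc)$, which is less than one for large $L$. With $\Gamma^\circ$ from~\eqref{eq:G0}, put $\Gamma_k'=(1-\theta)\bar\Gamma_k+\theta\Gamma^\circ\in\cG_K$. Then $C_k'=(1-\theta)\bar C_k$ and
\[
S_k'\succeq(1-\theta)\Big(\bar S_k+\frac Km\Big)\succeq\sum_{j\le k}hC_j'(C_j')^{\top}.
\]
So the $\Gamma_k'$, each with duration $h$, form a path. The numbers $\sigma^2-\tr G_l$ are nonnegative, and each has total weight at most one in the averages. Hence
\[
2R_K^*(D)\ge h\sum_{k=1}^{L-m}(\tr G_k'-D)\ge h\sum_{l=1}^L(\tr G_l-D)-mh\,|\sigma^2-D|-\theta T(\sigma^2+c'd_X).
\]
Both error terms tend to zero. \hfill\IEEEQED

\section{Proofs of Corollary~\ref{cor:scalar} and Theorem~\ref{thm:example}}\label{app:scalar}
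\subsection{Proof of Corollary~\ref{cor:scalar}}
Let $0<s\le S(\Sigma)$ and $F>0$. Among matrices $\Gamma\preceq\Gamma(\Sigma)$ with $S$-block $s$, taking a Schur complement and completing the square gives
\[
\max\big(\tr G-F\|C\|^2\big)=\tr G(\Sigma)-\frac{\|C(\Sigma)\|^2}{S(\Sigma)-s+1/F}.
\]
This is at most $D$ exactly when $F\ge1/(s+N(\Sigma))$. So $f(s):=1/(s+\nu_K(s))$ is the least $F\ge0$ such that $\tr G-D\le F\|C\|^2$ for all $\Gamma\in\cG_K$ with $S$-block $s$. The function $f$ is nonincreasing.

Given a path, put $t_k=\sum_{l\le k}\tau_l\|C_l\|^2$. A step with $t_k=0$ has $C_k=0$ and $S_k\ge0$, so $\tr G_k\le\max_\Sigma\mmse_\Sigma(X|Y,Z)<D$. Every other step satisfies $\tau_k(\tr G_k-D)\le(t_k-t_{k-1})f(t_k)$. Thus the value of the path is at most $\frac12\int f$.

Conversely, take $0=t_0<t_1<\dots<t_L$ with $f(t_L)>0$. Choose $\Gamma_k\in\cG_K$ with $S_k=t_k$ and $(\tr G_k-D)/\|C_k\|^2$ close to $f(t_k)$. Put $\tau_k=(t_k-t_{k-1})/\|C_k\|^2$. This is a path, and its value is close to half the lower Riemann sum of $f$. \hfill\IEEEQED

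\subsection{Proof of Theorem~\ref{thm:example}}
Put $s_0=\Lambda-a$ and $\beta=\Lambda-D$, so that $0<\beta<s_0$. For a Gaussian strategy, the matrix $P=\Cov(X|Z)$ satisfies $P\preceq\Sigma_X$ and $\tr P\le\Lambda$. Every diagonal $P\succeq0$ with these properties occurs, by taking $J\sim\cN(0,P)$ independent of $Z$. We have $G(\Sigma)=P$, $C(\Sigma)=(P_{21},P_{22})$ and $S(\Sigma)=P_{22}$. Also $\mmse(X|Y,Z)\le a<D$, so Corollary~\ref{cor:scalar} applies.

Given $P_{22}=s\le\Lambda$, the value $N(\Sigma)$ is smallest when $P_{21}=0$ and $\tr P=\min\{\Lambda,a+s\}$. This smallest value is
\[
N_*(s)=\frac{s(D-a)}{s-(D-a)}\quad(D-a<s\le s_0),\qquad N_*(s)=\frac{s^2}\beta-s\quad(s_0\le s\le\Lambda),
\]
and it is infinite for $s\le D-a$. It decreases up to $s_0$ and increases afterwards. Hence $\nu(s)=N_*(\max\{s,s_0\})$ for $s\le\Lambda$, and $\nu(s)=\infty$ for $s>\Lambda$. Theorem~\ref{thm:avrs} and Corollary~\ref{cor:scalar} give
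\[
R_r(D)=R_s(D)=\frac12\ln\frac{s_0}{s_0-\beta}+\frac12\int_{s_0}^\Lambda\frac{\beta}{s^2}\,ds,
\]
which is~\eqref{eq:example}.

\emph{The maximin bound.} Let $Q$ be any strategy, with second moment matrix $\Sigma$. Adding Gaussian noise of variance $N(\Sigma)$ to $Y$ and estimating linearly meets the distortion constraint. It gives $I(U;Y|Z)\le\frac12\ln(1+s/N_*(s))$, where $s=S(\Sigma)$. This expression is largest at $s=s_0$, where it equals the first term of~\eqref{eq:example}. The Gaussian strategy with $P=\diag(a,s_0)$ attains it, by the Gaussian Wyner--Ziv formula~\cite{wyner}.

\emph{The minimax bound.} Let $U$ be any feasible auxiliary variable. For $0<s\le\Lambda$, let $Z_s$ be $\sqrt\gamma\,Y$ plus independent standard Gaussian noise, where $\gamma=1/s-1$. Put $m(s)=\mmse(Y|U,Z_s)$.

We use the following facts~\cite{gsv,gwsv}, applied conditionally on $U$. In this channel, for any input of finite variance, the derivative in $\gamma$ of the mutual information is half the MMSE. For $\gamma>0$, the first two derivatives of the MMSE are $-\bbE[M_2^2]$ and $\bbE[2M_2^3-M_3^2]$, where $M_j$ is the $j$th central moment of the posterior. The estimation error of the input is $-\gamma^{-1/2}$ times that of the noise. So these derivatives are bounded, uniformly over inputs, when $\gamma$ is bounded away from zero.

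For $s\in[s_0,\Lambda]$, the strategy with $P=\diag(\Lambda-s,s)$ forces $m(s)\le s-\beta$. Since $\bbE[M_2^2]\ge m^2$, the quantity $1/m(s)-1/s$ is nonincreasing in $s$. Together these give
\[
m(s)\le m_*(s):=\frac{s\,\nu(s)}{s+\nu(s)}\qquad(0<s\le\Lambda).
\]
Under the strategy with $s=\Lambda$, we then have
\[
I(U;Y|Z)\ge\frac12\int_0^\Lambda\frac{s-m(s)}{s^2}\,ds=R_r(D)+\frac12\int_0^\Lambda\frac{g(s)}{s^2}\,ds,\qquad g:=m_*-m\ge0 .
\]
The function $m_*$ has a corner at $s_0$. Its right slope is $1$, and its left slope is $(1-\beta/s_0)^2=:1-\kappa$, with $\kappa>0$. In contrast, $m''$ is bounded near $s_0$, uniformly in $U$. So there are $c_1,u_0>0$, independent of $U$, such that
\[
g(s_0+u)+g(s_0-u)\ge2g(s_0)+\kappa u-c_1u^2\ge\kappa u/2\qquad(0\le u\le u_0).
\]
As $s\le1$, it follows that $R_U^*(D)\ge R_r(D)+\kappa u_0^2/8$. \hfill\IEEEQED

\end{document}
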